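# The Exact Approximation Threshold of d-dimensional Knapsack in the Streaming Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, for every fixed $d$, how well the $d$-dimensional knapsack problem can be approximated in one pass and polylogarithmic space, when running time is not restricted. There are $n$ items, all capacities are 1, and weights and profits lie in $\{\frac1\Delta,\frac2\Delta,\dots,1\}$. Let

$$t=\Big\lfloor \tfrac12+\sqrt{d+\tfrac14}\Big\rfloor,\qquad \tau=\Big\lfloor \tfrac12+\sqrt{2d+\tfrac14}\Big\rfloor .$$

We give deterministic algorithms that output a profit and a packing template. The ratio is $(1-\epsilon)/t$ if items are only inserted, and $(1-\epsilon)/\tau$ if they may also be deleted. Both algorithms use $(2d\log\Delta)^{O(\sqrt d)}\epsilon^{-2}\log n$ bits. Ganguly and Sohler obtained ratio $1/(1+\sqrt{8d+1})$, with space exponential in $d$.

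Both thresholds are exact. For fixed $d$, beating $1/t$ without deletions ($d\ge2$), or $1/\tau$ with deletions, takes $\Omega(\Delta)$ bits, even with randomization. For large $d$ and $\log\Delta\ge d$, we also show that any ratio $\Omega(1/\sqrt d)$ takes $(\log\Delta)^{\Omega(\sqrt d)}$ bits. In that range the exponent of our space bound is optimal up to a constant factor.

## 1 Introduction

An instance $\Pi=(A,p)$ of the $d$-dimensional knapsack problem has $n$ items. Item $j$ has a profit $p_j$ and a weight $A_{r,j}$ in each dimension $r\in[d]=\{1,\dots,d\}$. For a set $S$ of items, write $A_{r,S}=\sum_{j\in S}A_{r,j}$ and $p(S)=\sum_{j\in S}p_j$. With capacities normalized to 1, the optimum is

$$\mathrm{OPT}(\Pi)=\max\{p(S): A_{r,S}\le 1\text{ for all } r\in[d]\}.$$

We work in the streaming model of Ganguly and Sohler [6]. All weights and profits belong to $\{\frac1\Delta,\dots,1\}$. We assume $\Delta,n\ge2$, and logarithms are binary. The algorithm reads the items once. It then reports a profit and a *template*, which lists classes of items and says how many to take from each. Every selection that follows the template must be feasible and must earn at least the reported profit. As in [6], the resource of interest is space, and the template may be found by exhaustive search.

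We call such streams *insertion-only*. We also consider *dynamic* streams, in which an update may delete a present item by giving its profit and weights. There $n$ bounds the number of updates, and the instance consists of the items present at the end.

Ganguly and Sohler store a histogram of rounded items in $2^{O(d)}\log^{d+1}d\cdot\log^{d+1}\Delta\cdot\log n$ bits and prove a ratio of $1/(1+\sqrt{8d+1})$. They also show that beating $1/k$ in dimension $k(k-1)$ requires $\Omega(\sqrt\Delta/k^2)$ bits. For large $d$ the two ratios differ by a factor of $2\sqrt2$. To our knowledge, this gap has not been narrowed since.

Two offline results are related to ours. Doron-Arad, Kulik and Manurangsi [4] use a similar rounding to obtain an $\Omega(1/\sqrt d)$-approximation in time $(d\log\Delta)^{O(d^2)}$ plus a polynomial in the input size. Bringmann, Kulik and Węgrzycki [1] exploit the fact that rounding and dynamic programming need slack in only $d-1$ of the dimensions. They show that every solution contains a subset with such slack, or a single item, that has nearly a $1/d$ fraction of its profit. We also treat one dimension exactly. The fraction we retain is $1/t\approx1/\sqrt d$, which agrees with theirs for $d\le2$. For the more general monotone submodular objectives, Yu, Xu and Cui [10] give a streaming algorithm with ratio $1/(1+2d)-\epsilon$, whose memory grows at least linearly with the capacity.

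**Contributions and Overview.** Throughout, $t$ and $\tau$ are as in the abstract. Equivalently, they are the positive integers with

$$t(t-1)\le d<t(t+1),\qquad \binom{\tau}{2}\le d<\binom{\tau+1}{2}. \tag{1}$$

Theorem 1 gives ratio $(1-\epsilon)/t$ for insertion-only streams and $(1-\epsilon)/\tau$ for dynamic streams, using

$$(2d)^{O(\sqrt d)}\;\epsilon^{-2}\,(\log\Delta)^{\min\{d+1,\;5t+2\}}\,\log n \tag{2}$$

bits. For constant $\epsilon<1/2$, both ratios improve on [6] for every $d$. The exponent of $\log\Delta$ never exceeds the one in [6], and it falls from $d+1$ to $O(\sqrt d)$. The table lists the reciprocals of the ratios as $\epsilon\to0$.

| $d$ | 1 | 2 | 3 | 6 | 10 | 100 | $d\to\infty$ |
|---|---|---|---|---|---|---|---|
| Ganguly and Sohler | 4 | 5.12 | 6 | 8 | 10 | 29.30 | $\sim\sqrt{8d}$ |
| Dynamic streams ($\tau$) | 2 | 2 | 3 | 4 | 5 | 14 | $\sim\sqrt{2d}$ |
| Insertion-only streams ($t$) | 1 | 2 | 2 | 3 | 3 | 10 | $\sim\sqrt d$ |

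Theorem 2 shows that the last two rows cannot be improved in small space. Its insertion-only part is the lower bound of [6], with a better dependence on $\Delta$. Its dynamic part is new. Theorem 3 shows that an exponent of order $\sqrt d$ is needed in (2) when $d$ is large and $\log\Delta\ge d$.

Like [6], we split an optimal solution into few parts that survive rounding, and we find the parts by coloring a conflict structure. The improvement comes from three steps.

1. We group the solution into at most $d+2$ *bundles*. Each dimension then contributes at most one edge to a multigraph on the bundles, and these edges capture every conflict. The second packing stage of [6], which costs a factor of 2, is no longer needed.
2. Without deletions, a part may overflow in one dimension, because we can remember the lightest items in that dimension. A multigraph with fewer than $t(t+1)$ edges can be split into $t$ classes that span at most one edge each. This gains the remaining factor of $\sqrt2$.
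3. Without adding parts, we arrange that each part is a single item or has total weight $O(\sqrt d)$ over all dimensions. Such a part needs accurate weights in only $O(\sqrt d)$ dimensions. This gives the space bound.

## 2 Compressed representations

Fix $\epsilon\in(0,1)$ and set

$$\delta=\frac1{2d+4},\qquad q=\lceil 3/\epsilon\rceil,\qquad \gamma=1/q .$$

The *mass* of item $j$ is $\mu_j=\sum_{r}A_{r,j}$, and $\mu(S)=\sum_{j\in S}\mu_j$. A feasible set has mass at most $d$. Let $p'_j$ be $p_j$ rounded down to an integer power of $1+\gamma$. Weights are rounded in two ways.

**Fine rounding.** This is the two-sided rounding of [6]. Let $g_i=\frac12(1+\delta)^{-i}$ for $0\le i\le\lceil\log_{1+\delta}\Delta\rceil$. Consider the grid formed by the number 1 and all numbers $g_i$ and $1-g_i$. It has $O(d\log\Delta)$ points. Let $up(x)$ be the least grid point that is at least $x$. Every possible weight $x$ satisfies

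$$x\le up(x)\le x+\delta\min\{x,1-x\}. \tag{3}$$

Indeed, if $x\le\frac12$, then some $g_i$ lies in $[x,(1+\delta)x]$. If $\frac12<x<1$, then some $g_i$ lies in $[(1-\delta)(1-x),\,1-x]$. Finally, $up(1)=1$.

**Coarse rounding.** Let $K=40t$, and let $\lambda_j$ be the integer power of 2 with $\mu_j\le\lambda_j<2\mu_j$. Define

$$\bar A_{r,j}=\min\Big\{1,\ \Big(\Big\lfloor \frac{K A_{r,j}}{\lambda_j}\Big\rfloor+1\Big)\frac{\lambda_j}{K}\Big\}.$$

Then

$$A_{r,j}\le\bar A_{r,j}\le A_{r,j}+\frac{\mu_j}{20t}. \tag{4}$$

Since $d/\Delta\le\mu_j\le d$, there are $O(\log\Delta)$ possible values of $\lambda_j$. The $d$ non-negative integers $\lfloor KA_{r,j}/\lambda_j\rfloor$ sum to at most $K$. So the entire column $(\bar A_{r,j})_{r\in[d]}$ takes only $O((d+1)^{K}\log\Delta)$ possible values.

**Compressed instances.** We use two families of instances. All of them have the original items and the profits $p'$.

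**Definition 1.** *Let $D\subseteq[d]$ with $|D|<5t$.*

*(a) In the instance $\Pi^D$, the weight of item $j$ in dimension $r$ is $up(A_{r,j})$ if $r\in D$, and $\bar A_{r,j}$ otherwise.*

*(b) For $s\in[d]\setminus D$, the instance $\Pi^{D,s}$ agrees with $\Pi^D$ outside dimension $s$. The* type *of an item consists of its profit and its weights outside dimension $s$ in $\Pi^D$. Sort the items of each type by increasing $A_{s,j}$, breaking ties by arrival. In dimension $s$, the first $q$ items of each type keep the weight $A_{s,j}$. For the others, $A_{s,j}$ is rounded up to an integer power of $1+\gamma$.*

No weight is decreased and no profit is increased. Hence a feasible solution of a compressed instance is feasible for $\Pi$ and earns at least as much there. Items that are identical in a compressed instance are interchangeable in it. So the multiplicities of the rounded items in such a solution form a valid template.

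**Space requirement.** We store each compressed instance as a multiset of rounded items.

**Lemma 1.** *Within the space bound (2), one can deterministically maintain all instances $\Pi^D$ over a dynamic stream, and all instances $\Pi^{D,s}$ over an insertion-only stream. They can be solved optimally in the same space.*

*Proof.* There are $(2d)^{O(t)}$ instances, and $t=O(\sqrt d)$. The rounded profit takes $O(q\log\Delta)$ values.

For $\Pi^D$, keep one counter of $O(\log n)$ bits per possible rounded item. An insertion or deletion changes one counter. The number of counters is at most $(2d)^{O(t)}q(\log\Delta)^{|D|+2}$. If $D=[d]$, no coarse weights occur, and the exponent is $d+1$ instead. In all cases the exponent is at most $\min\{d+1,5t+1\}$.

For $\Pi^{D,s}$, keep for each type the $q$ smallest weights seen in dimension $s$. Also keep $O(q\log\Delta)$ counters per type, one for each possible rounded weight in dimension $s$. When a weight is not, or is no longer, among the $q$ smallest, round it and count it. This takes $O(q\log\Delta\log n)$ bits per type. The total is

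$$(2d)^{O(t)}q^2(\log\Delta)^{|D|+3}\log n .$$

If $|D|=d-1$, no coarse weights occur, and the exponent is $d+1$ instead. In all cases it is at most $\min\{d+1,5t+2\}$.

To solve an instance, enumerate its sub-multisets, using one more counter per distinct rounded item. All numbers are rationals with a common denominator of $O((d\log(2d)+q\log q)\log\Delta)$ bits, so exact arithmetic also fits within (2). □

The next lemma says that $\Pi^{D,s}$ needs no slack in dimension $s$. Keeping the lightest items of each class is a classical device for the one-dimensional problem [7].

**Lemma 2.** *Suppose that $A_{s,S}\le1$ and that $S$ satisfies the constraints of $\Pi^D$ in all dimensions other than $s$. Then $\mathrm{OPT}(\Pi^{D,s})\ge(1-2\gamma)\,p'(S)$.*

*Proof.* Consider a type of which $S$ contains $c$ items. Let $w_1\le w_2\le\cdots$ be the true weights in dimension $s$ of all items of this type. The $c$ items of $S$ weigh at least $w_1+\dots+w_c$ in this dimension. Replace them by the first $c'$ items of the type, where $c'=c$ if $c\le q$, and $c'=\lfloor c/(1+\gamma)\rfloor$ otherwise.

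If $c\le q$, the new items weigh exactly $w_1+\dots+w_c$ in dimension $s$ of $\Pi^{D,s}$. If $c>q$, they weigh at most

$$(1+\gamma)\sum_{i\le c'}w_i\le(1+\gamma)\frac{c'}{c}\sum_{i\le c}w_i\le\sum_{i\le c}w_i ,$$

and $c'\ge(1-\gamma)c-1\ge(1-2\gamma)c$.

Do this for every type. The resulting set satisfies the constraint in dimension $s$. It satisfies the other constraints because it uses no more items of any type than $S$ does. Items of one type have equal rounded profit, so the bound on the profit follows. □

## 3 The Conflict Multigraph and its Coloring

**Definition 2.** *A set $S$ of items* overflows *in dimension $r$ if $\sum_{j\in S}up(A_{r,j})>1$. It is* safe *if it overflows in no dimension.*

Single items are safe, and so are subsets of safe sets. In general, the overflowing subsets of a solution in a given dimension need not have a common item. We first group the items so that these subsets always have two groups in common. The grouping uses the standard fact that a vertex of a polytope with few constraints has few fractional coordinates, as in [5, 1].

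**Lemma 3.** *Every feasible set $F$ of $\Pi$ can be partitioned into at most $d+2$ sets, called* bundles, *such that each bundle $B$ satisfies*

$$\sum_{j\in B}up(A_{r,j})\le A_{r,B}+\delta\min\{A_{r,B},\,1-A_{r,B}\}\qquad\text{for all } r\in[d]. \tag{5}$$

*Proof.* The polytope

$$\Big\{x\in[0,1]^F:\ \sum_{j\in F}A_{r,j}x_j=\tfrac12A_{r,F}\text{ for all }r\in[d]\Big\}$$

contains $(\frac12,\dots,\frac12)$, so it has a vertex $x$. At most $d$ coordinates of $x$ are fractional. Make each of the corresponding items a bundle by itself. These bundles satisfy (5) by (3).

The other bundles are $\{j:x_j=1\}$ and $\{j:x_j=0\}$, when non-empty. In dimension $r$ their weights are at most $\sum_jA_{r,j}x_j$ and $\sum_jA_{r,j}(1-x_j)$, respectively. Both sums are at most $\frac12$. So for such a bundle $B$ the minimum in (5) equals $A_{r,B}$, and (5) follows by summing $up(A_{r,j})\le(1+\delta)A_{r,j}$. □

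**Lemma 4.** *Let $F$ be feasible for $\Pi$ and partitioned as in Lemma 3. If $F$ overflows in dimension $r$, then there are two distinct bundles that are contained in every union of bundles that overflows in dimension $r$.*

*Proof.* Let $w_1\ge\dots\ge w_b$ be the true weights of the bundles in dimension $r$, and let $\beta=1-w_1$. Feasibility gives $\sum_{i\ge2}w_i\le\beta$. By (5), rounding increases the weight of any union of bundles by at most

$$\delta(1-w_1)+\delta\sum_{i\ge2}w_i\le2\delta\beta .$$

Since $F$ overflows, $w_1+\sum_{i\ge2}w_i+2\delta\beta>1$. That is, $\sum_{i\ge2}w_i>(1-2\delta)\beta\ge0$. Hence $b\ge2$. Using $b\le d+2$ and $2\delta=1/(d+2)$, we get

$$w_2>\frac{(1-2\delta)\beta}{d+1}=2\delta\beta .$$

A union that omits the first or the second bundle has true weight at most $1-w_2$. Its rounded weight is therefore less than 1. □

**Definition 3.** *The* conflict multigraph *$G_F$ has the bundles of $F$ as its vertices. For each dimension in which $F$ overflows, it has one edge, joining the two bundles given by Lemma 4.*

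Thus $G_F$ has no loops and at most $d$ edges. If a set of vertices spans $i$ edges, then the union of these bundles overflows in at most $i$ dimensions.

Part (a) of the next lemma is the folklore bound used in [6]. Part (b) is an elementary refinement, of the kind studied under the name of defective coloring [9].

**Lemma 5.** *Let $G$ be a loopless multigraph with $E$ edges.*

*(a) Its vertices can be partitioned into $\chi$ independent sets, where $\binom\chi2\le E$.*

*(b) Its vertices can be partitioned into $k$ sets, where $k(k-1)\le E$, such that each set spans at most one edge and is a union of at most two independent sets.*

*Proof.* Take a proper coloring with the least number $\chi$ of colors. Any two color classes are joined by an edge, since otherwise they could be merged. This proves (a).

Call a pair of classes *thin* if exactly one edge joins them. Choose a maximal family of disjoint thin pairs, say $\nu$ of them, and merge each chosen pair. This leaves $k=\chi-\nu$ sets of the required form. By maximality, any two of the $\chi-2\nu$ unmerged classes are joined by at least two edges. Therefore

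$$E\ge\binom{\chi}{2}+\binom{\chi-2\nu}{2}=\binom{k+\nu}{2}+\binom{k-\nu}{2}=k(k-1)+\nu^2 .\qquad\square$$

### Color Classes of Small Mass

Lemmas 4 and 5 would already give our ratios if we stored finely rounded weights in all dimensions. To use coarse weights, we need parts of small mass. The idea is that a part of large mass reduces the number of dimensions in which the other items can overflow, and so pays for its own color.

**Lemma 6.** *Every feasible set $F$ of $\Pi$ has*

*(a) a partition into at most $\tau$ safe parts, and*

*(b) a partition into at most $t$ parts, each of which overflows in at most one dimension.*

*In both partitions, every part is a single item or has mass less than $4t$.*

*Proof.* As long as the remaining items of $F$ contain a safe set of mass at least $2t$, remove an inclusion-minimal such set. If a removed set has more than one item, it is a union of two proper subsets. Both are safe, so by minimality both have mass less than $2t$. Thus each removed set is a single item or has mass less than $4t$.

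Let $h$ be the number of removed sets, and let $F_0$ be the set of remaining items. Every safe subset of $F_0$ has mass less than $2t$. Let $E\le d$ be the number of dimensions in which $F_0$ overflows. In each such dimension $r$, (3) gives $A_{r,F_0}>1/(1+\delta)>1-\delta$. Since $E\delta<1$,

$$d\ge\mu(F)\ge2th+(1-\delta)E>2th+E-1 .$$

Both ends of this chain are integers, so

$$d\ge2th+E. \tag{6}$$

Now apply Lemma 5 to $G_{F_0}$, which has $E$ edges. An independent set of $G_{F_0}$ gives a safe subset of $F_0$, which has mass less than $2t$. A set from Lemma 5(b) therefore gives a subset of mass less than $4t$, and this subset overflows in at most one dimension. Adding the removed sets, we obtain partitions of the two required kinds, with $\chi+h$ and $k+h$ parts. It remains to bound these numbers.

For (b), we have $k(k-1)\le E\le d$, so $k\le t$. If $h\ge t+1-k$, then (6) gives

$$d\ge k(k-1)+2t(t+1-k)\ge k(k-1)+\sum_{i=k}^{t}2i=t(t+1),$$

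contrary to (1). Hence $k+h\le t$.

For (a), we have $\chi\le\tau$ in the same way. Also $\tau\le2t$, because $\binom{2t+1}{2}\ge t(t+1)>d$. If $h\ge\tau+1-\chi$, then (6) gives

$$d\ge\binom\chi2+2t(\tau+1-\chi)\ge\binom\chi2+\sum_{i=\chi}^{\tau}i=\binom{\tau+1}{2},$$

again contrary to (1). Hence $\chi+h\le\tau$. □

Our main result follows by combining this partition with the compressed instances.

**Theorem 1.** *Let $d\ge1$ and $\epsilon\in(0,1)$. There are deterministic one-pass algorithms for the $d$-dimensional knapsack problem that report a valid template and a profit of at least*

*(a) $(1-\epsilon)\,\mathrm{OPT}(\Pi)/\tau$ on dynamic streams, and*

*(b) $(1-\epsilon)\,\mathrm{OPT}(\Pi)/t$ on insertion-only streams.*

*Both use $(2d)^{O(\sqrt d)}\epsilon^{-2}(\log\Delta)^{\min\{d+1,\,5t+2\}}\log n$ bits, and both finish with an exhaustive search.*

*Proof.* The algorithm maintains all instances $\Pi^D$ in case (a), and all instances $\Pi^{D,s}$ in case (b). At the end it solves each of them and reports the best solution with its rounded profit. The template is valid by Section 2, and Lemma 1 gives the space bound.

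Partition an optimal solution of $\Pi$ by the corresponding case of Lemma 6, and let $S$ be the most profitable part. Then $p(S)\ge\mathrm{OPT}(\Pi)/\tau$ in case (a), and $p(S)\ge\mathrm{OPT}(\Pi)/t$ in case (b).

We claim that there is a set $D_0\subseteq[d]$ with $|D_0|<5t$ such that

$$\sum_{j\in S}\bar A_{r,j}\le1\qquad\text{for all }r\notin D_0. \tag{7}$$

If $S$ is a single item, take $D_0=\emptyset$, since coarse weights are at most 1. Otherwise $\mu(S)<4t$, and we take $D_0=\{r:A_{r,S}>\frac45\}$. Then $|D_0|<5t$. For $r\notin D_0$, inequality (4) bounds the sum in (7) by $\frac45+\frac{4t}{20t}=1$. This proves the claim.

In case (a), $S$ is safe. Together with (7), this makes $S$ feasible for $\Pi^{D_0}$. The reported profit is at least $p'(S)\ge p(S)/(1+\gamma)\ge(1-\epsilon)p(S)$.

In case (b), choose $s\in[d]$ such that $S$ overflows in no dimension other than $s$, and let $D=D_0\setminus\{s\}$. Then $S$ satisfies the constraints of $\Pi^D$ outside dimension $s$. Also $A_{s,S}\le1$, because $S$ is feasible for $\Pi$. By Lemma 2, the reported profit is at least

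$$\frac{1-2\gamma}{1+\gamma}\,p(S)\ge(1-3\gamma)\,p(S)\ge(1-\epsilon)\,p(S).\qquad\square$$

## 4 Lower Bounds: Optimality of the Ratios and the Exponent

The bounds in this section hold for randomized one-pass algorithms that only estimate the optimum. Such an algorithm has *ratio $\rho$* if, on each stream, its output lies in $[\rho\cdot\mathrm{OPT},\mathrm{OPT}]$ with probability at least $2/3$. All our items have profit 1. We multiply weights by $\Delta$, so that they are integers in $[\Delta]$ and each capacity is $\Delta$. A feasible set has at most $\Delta$ items. We may therefore add dimensions in which all weights are 1 without changing the feasible sets.

**Theorem 2.** *Let $k\ge2$ and $\Delta\ge4k$. An algorithm with ratio greater than $1/k$ needs $\Omega(\Delta/k^3)$ bits, already on streams of length $O(\Delta)$, in each of the following cases:*

*(a) the stream is dynamic and $d\ge\binom k2$;*

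*(b) the stream is insertion-only and $d\ge k(k-1)$.*

Take $k=\tau$ in (a) and, for $d\ge2$, $k=t$ in (b). Together with Theorem 1, this shows that for every fixed $d$ the supremum of the ratios attainable in space $(n\Delta)^{o(1)}$ is exactly $1/\tau$ with deletions and exactly $1/t$ without them.

We use the following result of Chakrabarti, Khot and Sun [2]. Suppose $k$ players hold subsets of a universe of size $N$. The sets are either pairwise disjoint, or they share exactly one element and are otherwise pairwise disjoint. Any randomized constant-error one-way protocol that distinguishes these cases communicates $\Omega(N/k)$ bits in total. So if the players can distinguish the cases by passing on the state of a streaming algorithm, that algorithm uses $\Omega(N/k^2)$ bits.

Part (b) is the construction of [6] with more economical weights. The construction for part (a) is modeled on the chained index problem of Cormode, Dark and Konrad [3] and its augmented version (see [8]). We prove the bound we need directly.

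*Proof of Theorem 2.* Let $N=\lfloor\Delta/(2k)\rfloor-1=\Theta(\Delta/k)$. For $x\in[N]$ put

$$u(x)=\lceil\Delta/2\rceil+kx,\qquad v(x)=\Delta-u(x)-(k-2).$$

These are integers in $[\Delta]$, and

$$u(x)>\Delta/2,\qquad u(x)+v(x)+(k-2)=\Delta,\qquad u(x)+v(y)>\Delta\ \text{ for } x>y. \tag{8}$$

*Part (b).* Use one dimension for each ordered pair of distinct players. For each element $x\in[N]$ of its set, player $a$ inserts an item $(a,x)$. For all $b\ne a$, this item has weight $u(x)$ in dimension $(a,b)$ and weight $v(x)$ in dimension $(b,a)$. Its other weights are 1.

By (8), two items of the same player do not fit together. Neither do items $(a,x)$ and $(b,y)$ with $a\neq b$ and $x>y$, because of dimension $(a,b)$. So $\mathrm{OPT}\le1$ if the sets are disjoint. If all sets contain $x$, then the items $(1,x),\dots,(k,x)$ fit together, and $\mathrm{OPT}\ge k$. The algorithm distinguishes these cases, so it uses $\Omega(N/k^2)$ bits.

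*Part (a).* Use one dimension for each unordered pair $\{a,b\}\subseteq[k]$. The stream has $k$ phases. It is determined by strings $z^a\in\{0,1\}^N$ and indices $\sigma_a\in[N]$, for $1\le a<k$. The item $(a,x)$ has

- weight $u(x)$ in dimension $\{a,b\}$ for each $b>a$,
- weight $v(\sigma_b)$ in dimension $\{b,a\}$ for each $b<a$, and
- weight 1 in all other dimensions.

Phase $a<k$ first inserts all items $(a,x)$ with $z^a_x=1$. It then deletes those among them with $x<\sigma_a$. Phase $k$ inserts the single item $(k,1)$.

If $z^a_{\sigma_a}=1$ for all $a<k$, then the items $(a,\sigma_a)$ survive. By (8) they fit together with $(k,1)$, so $\mathrm{OPT}\ge k$. If $z^a_{\sigma_a}=0$ for all $a<k$, then each surviving item $(a,x)$ with $a<k$ has $x>\sigma_a$. It conflicts with every item of a later phase $b$ in dimension $\{a,b\}$. It conflicts with every other item of its own phase in dimension $\{a,k\}$. So $\mathrm{OPT}=1$.

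For $0\le i\le k-1$, draw the pairs $(z^a,\sigma_a)$ independently and uniformly, conditioned on $z^a_{\sigma_a}=1$ for $a\le i$ and $z^a_{\sigma_a}=0$ for $a>i$. Let $P_i$ be the probability that the output exceeds 1. Then $P_0\le\frac13$ and $P_{k-1}\ge\frac23$. Fix an $i$ with $P_i-P_{i-1}\ge1/(3k)$.

The distributions defining $P_{i-1}$ and $P_i$ differ only in the pair $(z,\sigma)=(z^i,\sigma_i)$. Draw this pair uniformly, without conditioning, and draw the other pairs as before. Let $R$ consist of the other pairs and the random bits of the algorithm. Let $M$ be the memory state just after the insertions of phase $i$. It is a function of $z$ and $R$, so $\sigma$ is independent of $(z,R,M)$.

Given $M$, $R$, $\sigma$ and the prefix $z_{<\sigma}$, one can complete the run. Guess $z_\sigma=1$ exactly when the output exceeds 1. The guess is right with probability

$$\tfrac12(P_i+1-P_{i-1})\ge\tfrac12+\tfrac1{6k}.$$

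By Fano's inequality, $H(z_\sigma\mid M,R,\sigma,z_{<\sigma})\le1-\Omega(1/k^2)$. By the chain rule, the number of bits in $M$ is at least

$$I(z;M\mid R)=\sum_{x=1}^N\big(1-H(z_x\mid M,R,z_{<x})\big)=N\big(1-H(z_\sigma\mid M,R,\sigma,z_{<\sigma})\big)=\Omega(N/k^2).$$

In both parts $N/k^2=\Omega(\Delta/k^3)$, and the stream has length $O(kN)=O(\Delta)$. □

Our last bound concerns the space needed for ratios that are attainable.

**Theorem 3.** *Let $d\ge4$, $m=\lfloor d/2\rfloor$ and $1\le\alpha<m$. Suppose $L=\lfloor\log_m(\Delta/2)\rfloor\ge1$. An algorithm with ratio $1/\alpha$ on insertion-only streams of length at most $mL^m$ needs*

$$\Omega\Big(m^{-2}\big(L/(e\alpha)\big)^{\lceil m/\alpha\rceil}\Big)$$

*bits. In particular, for each constant $c>0$, all sufficiently large $d$, and $\log\Delta\ge d$, ratio $1/(c\sqrt d)$ needs $(\log\Delta)^{\Omega(\sqrt d)}$ bits.*

*Proof.* Let $\ell=\lceil m/\alpha\rceil$, so that $2\le\ell\le m$. A word in $[L]^m$ agrees in $\ell$ or more positions with at most $\binom m\ell L^{m-\ell}$ words. The Gilbert–Varshamov greedy argument therefore gives a set $W\subseteq[L]^m$ in which any two distinct words agree in fewer than $\ell$ positions, and

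$$|W|\ge L^\ell\Big/\binom m\ell\ge\Big(\frac{L\ell}{em}\Big)^\ell\ge\Big(\frac{L}{e\alpha}\Big)^{\ell}.$$

We reduce from disjointness with $m$ players and universe $W$. There are $2m$ dimensions, named $(b,+)$ and $(b,-)$ for $b\in[m]$. For each word $x$ of its set, player $a$ inserts an item $(a,x)$ with the following weights.

| | dimension $(b,+)$ | dimension $(b,-)$ |
|---|---|---|
| $b\ne a$ | $m^{x_b-1}$ | $m^{L-x_b}$ |
| $b=a$ | $\Delta-(m-1)m^{x_a-1}$ | $\Delta-(m-1)m^{L-x_a}$ |

Since $m^L\le\Delta/2$, all weights lie in $[\Delta]$, and those in the second row exceed $\Delta/2$. If all players hold $x$, then the items $(1,x),\dots,(m,x)$ fill each of these dimensions exactly. So $\mathrm{OPT}\ge m$, and a correct output is at least $m/\alpha$.

Now suppose the sets are disjoint, and consider a feasible solution. It has at most one item from each player. Let $T$ be the set of players that contribute to it. If it contains $(a,x)$ and $(b,y)$ with $b\ne a$, then dimension $(a,+)$ gives

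$$m^{y_a-1}\le(m-1)m^{x_a-1}<m^{x_a},$$

so $y_a\le x_a$. Dimension $(a,-)$ gives $y_a\ge x_a$ in the same way. Hence all words in the solution agree in every position $a\in T$. These words are distinct, so $|T|\le\ell-1<m/\alpha$.

The algorithm thus distinguishes the two cases, and it needs $\Omega(|W|/m^2)$ bits.

For the last claim, put $\alpha=c\sqrt d$. If $d$ is large and $\log\Delta\ge d$, then $L\ge\log\Delta/(2\log d)$, and so

$$\frac{L}{e\alpha}\ge\frac{\log\Delta}{d^{2/3}}\ge(\log\Delta)^{1/3}.$$

Also $\ell\ge\sqrt d/(3c)$ and $m^2\le\log^2\Delta$. The bound is therefore $\Omega\big((\log\Delta)^{\sqrt d/(9c)-2}\big)$. □

For constant $\epsilon$, large $d$ and $\log\Delta\ge d$, the space used in Theorem 1 is $(\log\Delta)^{O(\sqrt d)}\log n$. The streams in Theorem 3 have $\log n=O(\log^2\Delta)$. In this range the two theorems thus match up to the constant in the exponent.
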